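# Short Recovery Windows: Exact Memory and Impulse Counts for Delayed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recovery window cancels the delayed error channel of a network for one full delay length. We ask how much of the past survives when the windows are shorter. For a prescribed window set and one known bounded delay with $\dot h\le\delta<1$, we define a combinatorial number $\kappa$. We prove that $\kappa$ is the worst-case number of impulses, each acting on all followers, needed to synchronize a globally Lipschitz network in finite time. For a constant delay $h$, the shortest windows that can be used with $k$ impulses have length $h/(2k-1)$. For a constant delay and windows of period $T$ and length $0<w<\min\{h,T\}$, the number $\kappa$ is finite exactly when $w\ge\gcd(h,T)$, where incommensurate numbers have gcd zero. It is then a product of two return times and is symmetric in $h$ and $T$. In this periodic setting, every scalar linear equation with constant coefficients and nonzero delayed gain has exactly $\kappa$ nonzero Floquet multipliers. When $\kappa$ is finite, we compute the modulus of their product and give a corresponding determinant formula for systems.

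## 1 Introduction

Resetting the present state of a delay system does not bring it to rest, because the stored history continues to drive it. Wang [1] handles this difficulty in delayed heterogeneous networks with a recovery window. After each impulse, continuous feedback cancels the delayed error channel for a time equal to the delay bound. One sample of the error then determines its whole future. Cancellation is the demanding part of that design, so it is natural to shorten the windows. How many samples then determine the future, and how many impulses are needed to remove them?

The closest earlier work concerns act-and-wait control. Insperger [2] switches a delayed feedback off for at least one delay length in each period and obtains an $n\times n$ monodromy matrix. Related periodic constructions are used for fixed-time stabilization [4] and for second-order equations [5]. Insperger and Stépán [3] showed that a finite-dimensional reduction can persist, under conditions on the timing, when the wait is shorter than the delay. That phenomenon is theirs. (Our account of [3] is from memory, as its text was not available to us.) Our subject is the exact threshold and the exact dimension, including the lower bounds.

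At the other extreme, Mallet-Paret and Nussbaum [6] treat scalar periodic equations whose delayed coefficient has one sign and is bounded away from zero. They prove that there are infinitely many Floquet multipliers. Table 1 compares these settings.

**Table 1.** Results on switching off a delayed channel.

| Work | Off intervals | Conclusion |
|---|---|---|
| Wang [1] | Full delay bound | Sufficient conditions for synchronization |
| Insperger [2] | Periodic, at least the delay | Monodromy matrix of order $n$ |
| Insperger–Stépán [3] | Periodic, shorter than the delay | Finite-dimensional reductions |
| Mallet-Paret–Nussbaum [6] | None | Infinitely many multipliers |
| This paper | Arbitrary | Exact worst-case impulse count |
| This paper | Periodic, shorter than the delay | Sharp threshold, multiplier count and determinant |

The paper makes three contributions.

1. For arbitrary prescribed windows and a known delay of the class used in [1], we identify the worst-case number of impulses needed for finite-time synchronization. The lower bound allows the impulse times and amplitudes to depend on the model and the entire history.
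2. For a constant delay, we obtain the sharp trade-off $w\ge h/(2k-1)$ between the window length and the number of impulses.
3. For a constant delay and short periodic windows, we compute the impulse count and the number of Floquet multipliers of the scalar equation. If $h/T$ is irrational, both are finite however short the window is. We also give a necessary and sufficient condition for a system to attain the maximal multiplier count.

Section 2 treats arbitrary windows. Section 3 studies periodic windows. Section 4 concludes.

## 2 Recovery Windows of Arbitrary Length

### 2.1 Source Problem

Let $e(t)\in\mathbb R^n$ be the stacked leader-follower error. Between impulses, the closed loop of [1] has the form

$$
\dot e(t)=F(t,e(t))+q(t)G\bigl(t,e(R(t))\bigr),\qquad R(t):=t-h(t),\qquad t\ge0. \tag{1}
$$

The gate $q$ equals $0$ on the window set $W$ and $1$ elsewhere. The connected components of $W$ are the *windows*.

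**Assumption 2.1.** The delay is absolutely continuous, with $0\le h(t)\le\bar h$ and $\dot h(t)\le\delta<1$ a.e. The set $W\subset[0,\infty)$ is a locally finite union of intervals $[u,v)$. The maps $F,G$ are measurable in $t$ and vanish at $e=0$. They are globally Lipschitz in $e$, uniformly in $t$, and $\ell$ denotes the sum of their Lipschitz constants.

Histories are continuous and solutions are right-continuous. An *impulse* at $c\ge0$ replaces $e(c)$ by any vector. A *reset* sets $e(c)=0$. Unlike [1], we do not require an impulse to occur at the start of a window.

For a linear equation, the *eventual dimension* is the dimension of the space of impulse-free solutions modulo those that vanish for all large $t$.

### 2.2 Key Idea: Self-Contained Sets

Consider a set

$$
S=[c_1,c_1')\cup\dots\cup[c_{k-1},c_{k-1}')\cup[c_k,\infty),\qquad 0\le c_1<c_1'<c_2<\dots<c_k.
$$

Call $S$ *self-contained* if $R(t)\in S$ for every $t\in S\setminus W$. The points $c_1,\dots,c_k$ are its *entry instants*. Define

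$$
\kappa:=\text{the least number of entry instants of a self-contained set},
$$

with $\kappa=\infty$ if there is no such set. A full window $[c,c+\bar h)$ makes $[c,\infty)$ self-contained, so the design of [1] has $\kappa=1$.

**Lemma 2.2.** Let $S$ be self-contained. For arbitrary values $e(c_1),\dots,e(c_k)$, equation (1) has a unique solution on $S$ that is continuous on each component. Its value at $t$ depends only on the data with $c_i\le t$, and

$$
\|e(t)\|\le \mathrm e^{\ell t}\max_i\|e(c_i)\|,\qquad t\in S. \tag{2}
$$

In particular, a linear equation has eventual dimension at most $n\kappa$.

*Proof.* On the component starting at $c_i$, write (1) as an integral equation from $c_i$ to $t$. It involves only values of $e$ on $S\cap[0,t]$. Picard iteration gives existence. Gronwall's inequality for the supremum over $S\cap[0,t]$ gives uniqueness, the dependence statement and (2). Finally, $S$ contains a half-line, so a solution vanishing at the entry instants is eventually zero. ∎

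### 2.3 Minimum Number of Impulses

We use Menger's theorem [7] in the following form. In a finite directed graph, the maximum number of vertex-disjoint paths from a set of sources to a set of sinks equals the minimum size of a vertex set meeting all such paths.

The sign argument below is a version of the positivity theorem of Mallet-Paret and Nussbaum [6], which we prove in the form needed. The link between determinants and disjoint paths follows the idea of Lindström [8].

**Theorem 2.3.** Under Assumption 2.1, the following hold.

(i) If $\kappa<\infty$, there are $\kappa$ instants, depending only on $h(\cdot)$ and $W$, such that resets at these instants give $e\equiv0$ from the last one onward. This holds for every $F$, $G$ and history.

(ii) Let $a,b\in\mathbb R$ with $b\ne0$. The scalar equation

$$
\dot x(t)=ax(t)+bq(t)x(R(t)) \tag{3}
$$

has eventual dimension at least $k$ for every integer $1\le k\le\kappa$ with $(-1)^{k-1}b>0$. Its eventual dimension is therefore $\kappa$ or $\kappa-1$ when $\kappa<\infty$, and is infinite otherwise.

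(iii) For every integer $1\le k\le\kappa$, there are a network of $k$ scalar linear followers and a history for which no choice of fewer than $k$ impulses gives finite-time synchronization.

*Proof.* Part (i) follows from (2).

For (ii), the substitution $x=\mathrm e^{at}y$ gives

$$
\dot y(t)=(-1)^{k-1}\rho(t)y(R(t)),\qquad \rho(t):=|b|\mathrm e^{-ah(t)}q(t)\ge0. \tag{4}
$$

Let $X(t)\in\mathbb R^k$ be the vector solution of (4) with $X(t)=(1,t,\dots,t^{k-1})^{\mathsf T}$ for $t\le0$. We show that its components are linearly independent on every half-line. If $k=1$, then $X\ge1$ and this is clear.

Let $k\ge2$. Then $h>0$ everywhere, since $h(c)=0$ would make $[c,\infty)$ self-contained. Put $h(t)=h(0)$ for $t<0$. Thus $R$ is an increasing homeomorphism of $\mathbb R$ with $R(t)<t$.

*Step 1: a nonnegative determinant.* Call a tuple *admissible* if $R(t_k)<t_1<\dots<t_k$, and set

$$
D(t_1,\dots,t_k):=\det[X(t_1),\dots,X(t_k)].
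$$

For an admissible tuple with $t_k\le0$, this is a positive Vandermonde determinant. For $\max\{t_{k-1},0\}\le u\le t_k$, integrate (4) in the last column and move the integrated column to the front. This gives

$$
D(t_1,\dots,t_k)=D(t_1,\dots,t_{k-1},u)+\int_u^{t_k}\rho(s)D(R(s),t_1,\dots,t_{k-1})\,ds. \tag{5}
$$

If the tuple on the left is admissible, so is the tuple in the integrand for $s>t_{k-1}$.

Take $u=\max\{t_{k-1},0\}$. The first term is zero when $t_{k-1}\ge0$ and positive when $t_{k-1}<0$. After $k$ successive applications of (5), the largest entry is at most $R(t_k)$. The recursion therefore reaches nonpositive times after finitely many steps. Hence, for admissible tuples,

$$
D\ge0,\qquad\text{and}\qquad D>0\ \text{ if } t_{k-1}<0. \tag{6}
$$

*Step 2: disjoint paths.* Fix $L$ with $R(L)>0$. Take the two-sided $R$-orbits of $0$, of $L$, and of the window endpoints in $[0,L]$. They divide $[R(0),L)$ into finitely many half-open cells. Each cell in $[0,L)$ lies in $W$ or is disjoint from $W$, and $R$ maps it onto a cell.

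Choose $k$ interior points, labelled $1,\dots,k$, in each cell of $[R(0),0)$. Transport them with their labels to the other cells by iterating $R^{-1}$. These points are the vertices of a directed graph. Draw an edge from each vertex to the next larger vertex. Also draw an edge $R(v)\to v$ for each positive vertex $v\notin W$. The sources are the negative vertices, and the sinks are the vertices in $(R(L),L)$.

Suppose that a set $C$ of fewer than $k$ vertices meets every source-to-sink path. Some label does not occur in $C$. Mark the vertex with that label in each cell. Let $S$ be the union of $[L,\infty)$ and all cells whose marked vertex can reach a sink while avoiding $C$. Then

$$
[R(L),\infty)\subset S\subset[0,\infty).
$$

The map $R$ sends marked vertices to marked vertices, and none of these lies in $C$. The edges $R(v)\to v$ therefore show that $S$ is self-contained.

At each entry instant of $S$, the cell on the right belongs to $S$ and the cell on the left does not. A vertex of $C$ must lie strictly between their marked vertices. Different entry instants give different vertices of $C$. Thus $\kappa\le|C|<k$, a contradiction. By Menger's theorem, there are $k$ vertex-disjoint source-to-sink paths.

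*Step 3: strict positivity.* Place a token at the end of each path. Their ordered positions $t_1<\dots<t_k$ form an admissible tuple. While $t_{k-1}>0$, move the token at $t_k$ back one edge along its path. The new tuple is of one of two types:

- $(t_1,\dots,t_{k-1},u)$, where $u>t_{k-1}$ because the paths are disjoint;
- $(R(t_k),t_1,\dots,t_{k-1})$, in which case $\rho>0$ near $t_k$.

Both tuples are admissible. In both cases, (5), (6) and continuity show that $D>0$ at the new tuple implies $D>0$ at the old one. The process ends with $t_{k-1}<0$, where $D>0$. Hence $D>0$ at a tuple in $(R(L),L)$.

Since $L$ is arbitrarily large, the components of $X$ are independent on every half-line. Together with Lemma 2.2, this proves (ii).

For (iii), take $\dot e_i=(-1)^{k-1}q(t)e_i(R(t))$ for $i=1,\dots,k$, with history $X$. Suppose that fewer than $k$ impulses are applied. Choose $\xi\in\mathbb R^k\setminus\{0\}$ orthogonal to all their jump vectors. Then $\xi^{\mathsf T}e$ has no jumps, so it equals $\xi^{\mathsf T}X$. This function is not eventually zero. ∎

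**Remark 2.4.** The value $\kappa-1$ in (ii) can occur. Take $h=1$, $a=0$, $b=-1$ and $W=[0,1)\cup[2,3)$. Then $\kappa=1$, but every solution vanishes on $[2,\infty)$. This is the extinction phenomenon of Winston and Yorke [9].

**Corollary 2.5.** Let the delay be a constant $h>0$, and let $k\ge1$. There is a window set with $\kappa\le k$ and all windows of length at most $w$ if and only if

$$
w\ge\frac{h}{2k-1}.
$$

*Proof.* Let $S$ be self-contained with at most $k$ components. Then $S\setminus(S+h)\subset W$. For large $L$, the measures of $S\cap[0,L]$ and $(S+h)\cap[0,L]$ differ by $h$. Hence $S\setminus(S+h)$ has measure at least $h$. Each of its components starts at some $c_i$ or $c_i'+h$, so there are at most $2k-1$ of them. Each lies in one window. Thus $h\le(2k-1)w$.

Conversely, put $v=h/(2k-1)$ and $W=\bigcup_{i\ge0}[2iv,(2i+1)v)$. The set $S=W\cup[(2k-2)v,\infty)$ has $k$ components. If $t\in S\setminus W$, then $t-h\in W$. Hence $S$ is self-contained. ∎

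## 3 Case Study: Periodic Windows

### 3.1 Problem and Notation

Let the delay $h$ be constant, write $\mathbb N=\{0,1,2,\dots\}$, and assume

$$
W=T\mathbb N+[0,w),\qquad 0<w<\min\{h,T\}. \tag{7}
$$

Let $d=\gcd(h,T)$ be the positive generator of $h\mathbb Z+T\mathbb Z$ if $h/T$ is rational, and let $d=0$ otherwise. When $w\ge d$, the following return times are finite:

$$
j:=\min\{i\ge1: ih\in(0,w]+T\mathbb Z\},\qquad
p:=\min\{k\ge1: kT\in(0,w]+h\mathbb Z\}.
$$

Write

$$
\alpha=jh-p'T\in(0,w],\qquad \beta=pT-j'h\in(0,w],\qquad \gamma:=\alpha+\beta-w.
$$

By (7), the integers $j',p'$ are unique and positive. Define

$$
\Gamma:=\{ih+kT:\ 0\le i<j,\ 0\le k<p\}.
$$

We also consider the linear system

$$
\dot x(t)=Ax(t)+q(t)Bx(t-h),\qquad A,B\in\mathbb R^{n\times n}. \tag{8}
$$

Let $U$ be its time-$T$ solution operator on $\mathcal C([-h,0],\mathbb C^n)$. Some power of $U$ is compact. By *multipliers* we mean the nonzero eigenvalues of $U$, counted with algebraic multiplicity.

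Define matrices $E_m$ and a block Toeplitz matrix $H$ by

$$
\mathrm e^{\gamma(A+\zeta B)}=\sum_{m\ge0}E_m\zeta^m,\qquad E_m=0\ \ (m<0),\qquad H:=[E_{j'+i-r}]_{0\le i,r<j}.
$$

### 3.2 Main Theorem

**Theorem 3.1.** Let the delay be constant and assume (7).

(i) If $w\ge d$, then $\kappa=jp$. Resets at the instants of $\Gamma$ synchronize every network satisfying Assumption 2.1 by time $(j-1)h+(p-1)T$.

(ii) If $w\ge d$, then $\gamma>0$, and the multipliers of (8) are the nonzero eigenvalues of a matrix $\Sigma$ of order $njp$ with

$$
|\det\Sigma|=\mathrm e^{j(w-\alpha)\operatorname{tr}A}\,|\det H|. \tag{9}
$$

Thus there are at most $njp$ multipliers, with equality if and only if $\det H\ne0$. If $AB=BA$, then

$$
|\det\Sigma|=\mathrm e^{j\beta\operatorname{tr}A}\,|\det(\gamma B)|^{jj'}\left(\prod_{i=0}^{j-1}\frac{i!}{(i+j')!}\right)^{n}. \tag{10}
$$

(iii) Let $w\ge d$ and $\det B\ne0$. If $AB=BA$, and in particular if $n=1$, there are exactly $njp$ multipliers. For arbitrary fixed $A,h,T$ and each $w_0>0$, the same count holds for all but finitely many such $w\ge w_0$.

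(iv) If $w<d$, then $\kappa=\infty$, and every scalar equation (3) with $b\ne0$ has infinitely many multipliers.

*Proof.* Assume $w\ge d$ in Steps 1–5.

*Step 1: arithmetic facts.* A positive number $ih+kT$ has $i\ge1$ or $k\ge1$. The minimality of $j$ and $p$ therefore gives

$$
ih+kT\notin(0,w]\qquad\text{for all integers } i<j,\ k<p. \tag{11}
$$

Applying (11) to $\alpha+\beta=(j-j')h+(p-p')T$ shows that $\gamma>0$. Put $u_0:=w-\alpha$, so that $0\le u_0<\beta$ and $\beta-u_0=\gamma$. We claim that

$$
q(mh+u)=1\qquad\text{for } 1\le m<j+j',\quad u_0\le u<\beta. \tag{12}
$$

Otherwise, some $v=mh-kT$ satisfies $v+u\in[0,w)$, and hence $-\beta<v<\alpha$. Since $\alpha<h$, we have $k\ge1$. Also,

$$
kT<mh+\beta\le(p+p')T+\alpha-h<(p+p')T,
$$

so $k<p+p'$. If $v\le0$, then $\beta+v=(m-j')h+(p-k)T$ lies in $(0,w]$. If $v>0$, then $\alpha-v=(j-m)h+(k-p')T$ lies in $(0,w]$. Both cases contradict (11).

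*Step 2: a self-contained set.* Let

$$
S:=h\mathbb N+T\mathbb N+[0,w).
$$

If $t\in S\setminus W$, then $t-h\in S$. A point $c=ih+kT$ with $i,k\in\mathbb N$ starts a component of $S$ exactly when $[c-w,c)$ contains no element of $h\mathbb N+T\mathbb N$.

If $i\ge j$, then $c-\alpha$ is such an element. If $k\ge p$, then $c-\beta$ is one. If $i<j$ and $k<p$, then (11) excludes any such element. The components therefore start exactly at the points of $\Gamma$.

The $jp$ points listed in $\Gamma$ are distinct. Otherwise $ih\in T\mathbb Z$ for some $0<i<j$, and $j-i$ would be an earlier return time. Since $S$ is unbounded, its last component is a half-line. Thus $S$ is self-contained and $\kappa\le jp$. Lemma 2.2 gives the reset statement in (i).

*Step 3: reduction to a matrix.* Let $\mathcal E$ be the space of complex solutions of (8) on $S$. For $x\in\mathcal E$, put

$$
Y_k:=\bigl(x(kT+ih)\bigr)_{0\le i<j}.
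$$

By Lemma 2.2, $(Y_0,\dots,Y_{p-1})$ are coordinates on $\mathcal E$, so $\dim\mathcal E=njp$. Since $S+T\subset S$, the shift $\Sigma x:=x(\cdot+T)|_S$ maps $\mathcal E$ to itself.

Let $\pi$ send a history to the restriction of its solution to $S$. Choose an integer $\nu$ with $\nu T\ge h+\max\Gamma$. Let $\iota$ send $x\in\mathcal E$ to the history $x(\nu T+\cdot)|_{[-h,0]}$. Then

$$
\pi U=\Sigma\pi,\qquad U\iota=\iota\Sigma,\qquad \iota\pi=U^\nu,\qquad \pi\iota=\Sigma^\nu.
$$

For each nonzero eigenvalue, $\pi$ and $\iota$ therefore inject the generalized eigenspaces of $U$ and $\Sigma$ into each other. The nonzero eigenvalues agree, with multiplicities.

*Step 4: the determinant.* In coordinates, $\Sigma$ is the block companion map

$$
(Y_0,\dots,Y_{p-1})\mapsto(Y_1,\dots,Y_p).
$$

Hence $|\det\Sigma|=|\det C|$, where $Y_p=CY_0$ for solutions with $Y_1=\dots=Y_{p-1}=0$. Take such a solution and define

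$$
z_m(u):=x(mh+u),\qquad 0\le m<j+j',\quad 0\le u<\beta.
$$

Extend $z_m$ to $u=\beta$ by continuity. These functions satisfy

$$
z_0'=Az_0,\qquad z_m'=Az_m+q(mh+u)Bz_{m-1}\quad(m\ge1).
$$

Thus $(z_r(u_0))_{0\le r<j}=\Phi Y_0$, where $\Phi$ is block lower triangular with diagonal blocks $\mathrm e^{u_0A}$.

For $0\le i<j$, the interval $[(j'+i)h,(j'+i)h+\beta]$ lies in $S$ and ends at $pT+ih$. By (12), the $i$th block of $Y_p$ is therefore

$$
z_{j'+i}(\beta)=\sum_{r=0}^{j'+i}E_{j'+i-r}\,z_r(u_0). \tag{13}
$$

The terms with $r<j$ form the $i$th block of $H\Phi Y_0$.

Consider a term with $j\le r\le j'+i$. We have

$$
rh+u_0=p'T+(r-j)h+w<pT+ih.
$$

Since $p'\ge1$, this instant is the right endpoint of an interval contained in $S+T$. It also belongs to $S$. Hence $z_r(u_0)$ is a left limit of $x|_{S+T}$. Apply Lemma 2.2 to $\Sigma x$, whose coordinates are $(0,\dots,0,Y_p)$. It shows that $z_r(u_0)$ is a fixed linear function of the blocks of $Y_p$ with index less than $i$.

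Equation (13) now reads

$$
Y_p=H\Phi Y_0+NY_p,
$$

with $N$ strictly block lower triangular. Therefore $\det C=\det H\det\Phi$, which proves (9).

*Step 5: evaluation.* Let $K=[1/(j'+i-r)!]_{0\le i,r<j}$, with $1/m!=0$ for $m<0$. After row $i$ is multiplied by $(j'+i)!$, column $r$ is a monic polynomial of degree $r$ in $i$. The Vandermonde formula gives

$$
\det K=\prod_{i=0}^{j-1}\frac{i!}{(i+j')!}.
$$

If $AB=BA$, then $E_m=\mathrm e^{\gamma A}(\gamma B)^m/m!$ for $m\ge0$. For invertible $B$, factor $\mathrm e^{\gamma A}(\gamma B)^{j'+i}$ from block row $i$ of $H$, and $(\gamma B)^{-r}$ from block column $r$. The remaining matrix is $K\otimes I_n$. This proves (10), and singular $B$ follows by continuity.

For general $A$, regard $\gamma$ as a variable. Then $E_m=\gamma^m(B^m/m!+O(\gamma))$ as $\gamma\to0$. The same factorization gives

$$
\det H=\gamma^{njj'}\bigl((\det B)^{jj'}(\det K)^n+O(\gamma)\bigr).
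$$

If $\det B\ne0$, this is a nonzero entire function of $\gamma$. It has finitely many zeros in a bounded interval. Only finitely many pairs $(j,p)$ occur for $w\ge w_0$, and each pair determines $\alpha,\beta,j'$. This proves (ii) and (iii).

In particular, a scalar equation with $b\ne0$ has $jp$ multipliers. The operator $U$ is invertible on the sum of their generalized eigenspaces, so the eventual dimension is at least $jp$. Lemma 2.2 gives $\kappa\ge jp$, which completes (i).

*Step 6: windows below the threshold.* Let $w<d$. The set $Q:=(w,d)+d\mathbb Z$ avoids $W$ and is invariant under translation by $h$. Choose a strictly increasing map $\psi:\mathbb R\to Q$ with $\psi(t+d)=\psi(t)+d$. It need not be continuous.

Fix $k\ge2$ with $(-1)^{k-1}b>0$. Passing from (3) to (4) only rescales the multipliers. We use $X$ and $D$ from the proof of Theorem 2.3, whose Step 1 applies because $h>0$. For $i\in\mathbb Z$, set

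$$
\theta_i:=\psi\!\left(\frac{ih}{k-1/2}\right).
$$

Then $\theta_{i+k-1}<\theta_i+h<\theta_{i+k}$ and $\theta_{i+2k-1}=\theta_i+2h$. By this periodicity, there is $\eta>0$ such that all intervals $I_i=[\theta_i-\eta,\theta_i+\eta]$ lie in $Q$ and are ordered as

$$
I_{i+k-1}<I_i+h<I_{i+k}.
$$

Every tuple in $I_{i+1}\times\dots\times I_{i+k}$ is admissible. Let $D_i$ be the minimum of $D$ on this box. No $I_i$ contains $0$. If $I_{i+k-1}$ is negative, (6) gives $D_i>0$. If it is positive, restrict the integral in (5) to $I_i+h$ to obtain

$$
D_i\ge2\eta|b|\mathrm e^{-ah}D_{i-1}.
$$

Thus $D_i$ decays at most exponentially as $i\to\infty$.

Suppose that there are fewer than $k$ multipliers. Then a nontrivial linear combination of the components of $X$ has its history in the complementary spectral subspace. The time-$T$ operator has spectral radius zero there, so this combination decays faster than every exponential. All components of $X$ grow at most exponentially, and $\theta_i$ grows linearly. Hence $D_i$ decays faster than every exponential, a contradiction.

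Since $k$ can be arbitrarily large, there are infinitely many multipliers. The eventual dimension is then infinite, and Lemma 2.2 gives $\kappa=\infty$. ∎

**Remark 3.2.** Exchanging $h$ and $T$ exchanges $j$ and $p$, so it leaves $\kappa$ unchanged. The return times are those of Slater's form of the three-gap problem [10]. For coprime integers $h,T$ and $w=1$, Step 2 counts the runs of consecutive integers in $h\mathbb N+T\mathbb N$. That count is classical in the study of binary cyclotomic polynomials [11].

**Remark 3.3.** Exact resets can be replaced by the delayed switching impulses of [1] if exponential synchronization is sufficient. Let $w\ge d$, let $\tau\ge0$ be the execution delay, and fix $\bar\tau>\max\{h,\tau\}$. Choose a multiple $\Theta$ of $T$ with $\Theta>\bar\tau+\max\Gamma$. At each $c\in\Gamma+\Theta\mathbb N$, apply

$$
e(c)=M_c\,e((c-\tau)^-),\qquad \|M_c\|\le\mu<\mathrm e^{-2\ell\Theta}.
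$$

Let $V_r$ be the supremum of $\|e\|$ on $[r\Theta-\bar\tau,r\Theta)$. The impulses do not increase the running supremum, so $\|e\|\le\mathrm e^{\ell\Theta}V_r$ on $[r\Theta,(r+1)\Theta)$. Estimate (2) then gives $V_{r+1}\le\mu\mathrm e^{2\ell\Theta}V_r$. This proves global exponential synchronization under arbitrary switching of the matrices $M_c$.

**Remark 3.4.** If $w\ge d$ and $w>\max\{\alpha,\beta\}$, the delay need not be known exactly. Choose $\varepsilon>0$ with

$$
2(j+j')\varepsilon\le\min\{\beta,\,w-\alpha,\,w-\beta\}.
$$

Consider the intervals

$$
J_{k,i}=[kT+i(h+\varepsilon),\ kT+i(h-\varepsilon)+w),\qquad k\ge0,\quad 0\le i<j+j'.
$$

Their union is self-contained for every measurable delay with $|h(t)-h|\le\varepsilon$. If $i\ge j$, the left endpoint of $J_{k,i}$ is interior to $J_{k+p',i-j}$. If $i<j$ and $k\ge p$, it is interior to $J_{k-p,i+j'}$. Lemma 2.2 does not use the derivative bound on the delay. Hence the $jp$ resets at $kT+i(h+\varepsilon)$, with $i<j$ and $k<p$, give finite-time synchronization for all these delays.

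### 3.3 Numerical Verification

**Example 3.1.** Take $h=3$, $T=5$ and $w=1$. Then $j=p=2$, $j'=3$, $\gamma=1$, and

$$
S=[0,1)\cup[3,4)\cup[5,7)\cup[8,\infty).
$$

Resets at $0,3,5,8$ synchronize every network satisfying Assumption 2.1. Three impulses do not suffice in the worst case.

For $\dot x=bq(t)x(t-3)$, direct integration gives

$$
\begin{aligned}
x(10)&=x(8)+2b\,x(5)+\tfrac{b^2}{2}x(3)+\tfrac{b^3}{6}x(0),\\
x(13)&=x(10)+2b\,x(8)+2b^2x(5)+\tfrac{b^3}{6}x(3)+\tfrac{b^4}{24}x(0).
\end{aligned}
$$

The map from the samples at $0,3,5,8$ to those at $5,8,10,13$ has determinant

$$
b^6\left(\frac1{36}-\frac1{48}\right)=\frac{b^6}{144}.
$$

This agrees with the value $b^6/(3!\,4!)$ from (10). For $b\ne0$ there are exactly four multipliers. For any $0<w<1$ there are infinitely many.

**Example 3.2.** Take $h=1$ and $T=(1+\sqrt5)/2$. Then $d=0$, so $\kappa$ is finite for every $w\in(0,1)$.

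| $w$ | 0.7 | 0.4 | 0.3 | 0.2 | 0.1 |
|---|---|---|---|---|---|
| $(j,p)$ | (2, 1) | (2, 2) | (5, 2) | (5, 5) | (13, 5) |
| $\kappa$ | 2 | 4 | 10 | 25 | 65 |

## 4 Conclusion

The full recovery window is the case $\kappa=1$ of an exact count. For prescribed windows, the least number of components of a self-contained set equals the worst-case number of impulses needed for finite-time synchronization. For a constant delay and short periodic windows, this number is finite precisely when the window length reaches $\gcd(h,T)$. It then equals $jp$, which is also the number of multipliers of the scalar equation (3) with $b\ne0$.

The results assume one delay, exact cancellation during the windows, and impulses that act on all followers. The corresponding counts for several delays and for impulses restricted to pinned nodes are not determined here.
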